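# One Missing Link Destroys the Guaranteed Convergence of Best Positions in PSO-CREV With Power-Law Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle swarm optimization with controllable random exploration velocity (PSO-CREV) was introduced with an almost sure convergence guarantee for arbitrary neighborhoods. That guarantee describes how a particle follows its personal and neighborhood best positions. This paper determines when it can be improved to convergence of the best positions themselves. We assume a connected undirected neighborhood graph, a gain $a/(n+1)^b$ with $0<b<1$, centered uniform exploration of fixed range, a uniform start at rest, and no velocity clamp. If the graph is complete, all best positions converge almost surely on every coercive Morse function. For every other graph, convergence fails with positive probability on one explicit Morse polynomial of degree eight: a personal best jumps between two minimizers forever, and its neighborhood best jumps between two others. This holds in every dimension and for all admissible coefficients. On graphs of bounded degree, including rings and square grids, the probability of failure tends to one as the swarm grows.**

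***Index Terms*—Almost sure convergence, counterexample, neighborhood topology, particle swarm optimization (PSO), stochastic approximation.**

## I. Introduction

Particle swarm optimization [2] minimizes a function $F$ on $\mathbb R^D$ with $M$ interacting particles. Particle $i$ has a position $X_i(n)$ and a velocity $v_i(n)$. It remembers its personal best $P_i(n)$, the best of $X_i(0),\dots,X_i(n)$. It also sees its neighborhood best $G_i(n)$, the best of the points $P_j(n)$ with $j$ in its neighborhood. We call all these best positions the *memory* of the swarm.

Chen and Li [1] proposed the variant PSO-CREV. In each coordinate of each particle, the update is

$$
\begin{aligned}
v(n+1)&=\varepsilon(n)\left[v(n)+\phi(n)\,(A(n)-X(n))+\xi(n)\right]\\
X(n+1)&=\alpha X(n)+(1-\alpha)A(n)+v(n+1)
\end{aligned}\tag{1}
$$

where

$$\phi=c_1r_1+c_2r_2,\qquad \lambda=c_2r_2/\phi,\qquad A=(1-\lambda)P+\lambda G.$$

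Here $r_1,r_2$ are uniform on $[0,1]$, $\xi$ is the exploration velocity, and $\varepsilon(n)$ is a gain with $\varepsilon(n)\to0$ and $\sum\varepsilon(n)=\infty$.

Theorem 1 of [1] asserts that the swarm converges with probability one whenever its memory is bounded. Remark 1 there explains the meaning: each particle approaches a region determined by its current $P_i$ and $G_i$. This leaves open whether the region ever stops moving.

We answer this question for the gains $a/(n+1)^b$ recommended in [1], under the assumptions listed in Section III-A. On one side, the memory of a fully connected swarm converges on every coercive Morse function. On the other side, no other connected undirected topology has this property. The polynomial

$$F_0(x)=(x_1^2-1)^2(x_1^2-9)^2+x_2^2+\dots+x_D^2\tag{2}$$

defeats all of them, including the square neighborhoods used in [1] and a complete graph on three or more particles with one link removed.

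Section II reviews earlier work. Section III gives the assumptions and the estimates for one particle. Section IV states and proves the two theorems, and Section V concludes.

## II. Preliminary Studies

Three lines of research are relevant.

The first studies a particle under assumptions on its memory. Clerc and Kennedy [3] and Poli [4] hold the best positions fixed. Cleghorn and Engelbrecht [5] let them be random, with convergent means and variances. Bruned, Mas, and Wlodarczyk [6] study particles that oscillate between two distinct best positions. A recent account of such assumptions is given in [7]. In our example the best positions themselves oscillate, and they are generated by the algorithm.

The second line studies convergence of the algorithm. Yuan and Yin [8] use stochastic approximation. Lehre and Witt [9] show that PSO can stagnate away from the optimum and that added noise gives finite expected hitting times on some functions. Schmitt and Wanka [10] prove that versions of global-best PSO find local optima. Bianchi, Dragomir, and Yesbay [11] derive a continuous-time limit. We know of no earlier characterization of the topologies for which the memory converges.

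The third line compares topologies by experiment [12]. Closest to our example, Li [13] observed that a ring can maintain separate niches at different optima. Our proof shows that in PSO-CREV such niches can last forever, and that the particles between them can then fail to settle.

Three classical ideas are used below. A new record can come from any of several comparable sources, as in the theory of records [14]. A random geometric series has very little mass near the ends of its support, as with the Fabius distribution [15]. Finally, a gradient inequality bounds the length of a descent curve. This last argument is due to Łojasiewicz; see [16].

## III. Behavior of a Single Particle

### A. Assumptions and Motivation

The following assumptions hold throughout.

1) $c_1,c_2>0$, $0<\alpha<1$, and $\varepsilon(n)=a/(n+1)^b$ with $a>0$ and $0<b<1$.
2) Each coordinate of $\xi_i(n)$ is uniform on $[-\rho,\rho]$ for a fixed $\rho>0$. Each $X_i(0)$ is uniform on a bounded box $\Omega$, and $v_i(0)=0$. These variables and all $r_1,r_2$ are independent across particles, coordinates, and times. Velocities are not clamped.
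3) The neighborhood of $i$ consists of $i$ and its neighbors in a connected undirected graph.
4) $F$ is a *coercive Morse function*: it is $C^2$, it tends to infinity as $\|x\|\to\infty$, and its Hessian is nonsingular at every critical point.

The memory stays in a compact sublevel set, so the five assumptions of [1, Th. 1] hold. Level sets of $F$ have measure zero, so ties have probability zero.

The example is suggested by the reduced system $X(n+1)=\alpha X(n)+(1-\alpha)A(n)$, obtained by dropping the small velocity. Take $D=1$ and three particles on a path. Put the end particles near the minimizers $-3$ and $3$ of $F_0$, and the middle one near $1$.

Each end particle searches a shrinking interval and improves quickly, and the two take the lead in turn. When the particle at $-3$ leads, the middle particle searches $[-3,1]$ and finds a better point near $-1$. When the other leads, it searches $[-1,3]$ and returns to $1$. It is spread too widely to overtake either neighbor. It also fails to join them, because they lie at the ends of its search intervals. Section IV makes this picture rigorous.

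### B. Basic Estimates

We write $\|\cdot\|$ for the maximum norm and $\mathcal F_n$ for the history up to time $n$. A position $X_i(n)$ is called a *sample*. The letters $C,c$ denote positive constants whose values may change.

*Lemma 1:*

a) The positions are bounded by a constant, and $\|v_i(n+1)\|\le C\varepsilon(n)$. Hence, uniformly in $m\ge1$,

$$X_i(n+m)=\alpha^mX_i(n)+(1-\alpha)\sum_{\nu=0}^{m-1}\alpha^\nu A_i(n+m-1-\nu)+O(\varepsilon(n)).\tag{3}$$

b) The pair $(\phi,\lambda)$ has a bounded density. This density is bounded below on $[c_0/2,c_0]\times[0,1]$, where $c_0=\min(c_1,c_2)$.

c) Given $\mathcal F_n$, the coordinates $X_{id}(n+1)$ are independent over $i$ and $d$, with densities at most

$$C/\max\{\varepsilon(n),\,|P_{id}(n)-G_{id}(n)|\}.$$

*Proof:* Since $A$ is bounded, (1) gives

$$\|X(n+1)\|+\|v(n+1)\|\le(\alpha+C\varepsilon(n))\|X(n)\|+2\varepsilon(n)\|v(n)\|+C.$$

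For large $n$ both coefficients are at most $(1+\alpha)/2$. Thus $X$ and $v$ are bounded, and a) follows from (1).

The density of $(\phi,\lambda)$ equals $\phi/(c_1c_2)$ on the set where $0\le\phi(1-\lambda)\le c_1$ and $0\le\phi\lambda\le c_2$. This gives b).

For c), integration over $\xi$ gives the bound $C/\varepsilon(n)$. For fixed $\phi$ and $\xi$, the next coordinate is affine in $\lambda$ with slope $(1-\alpha+\varepsilon\phi)(G-P)$. The other bound therefore follows from b). ∎

Call a particle *stretched* if $\|P_i-G_i\|$ is at least a fixed positive constant, to be specified in each proof. For a fixed finite set $Z$, Lemma 1c) gives

$$
\Pr\big(\operatorname{dist}(X_i(n+1),Z)\le r\mid\mathcal F_n\big)\le
\begin{cases}Cr^D\varepsilon(n)^{-D}&\text{always}\\ Cr^D\varepsilon(n)^{1-D}&\text{if } i \text{ is stretched.}\end{cases}\tag{4}
$$

We will use the quantities

$$u(n)=n^{-b-1/D},\qquad \delta=b/(8D),\qquad m(n)=\lceil(\ln n)^2\rceil .$$

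Note that $(u(n)/\varepsilon(n))^D$ is of order $1/n$, and that $u(n)n^{2\delta}=o(\varepsilon(n))$.

A particle is *at home at $y$* at time $n$ if $P_i(n)$ and $G_i(n)$ lie within $\rho\varepsilon(n)/4$ of $y$. It is *ready at $y$* if $X_i(n)$ does too.

*Lemma 2:* There are constants $K,J,c$ such that the following hold for large $n$ and any $\mathcal F_n$-measurable $y$.

a) Suppose the particle is at home at $y$ throughout $[n',n]$, and either $n-n'\ge m(n)$ or $X_i(n')=y$. Then $\|X_i(n)-y\|\le K\varepsilon(n)$.

b) In that situation, with conditional probability at least $c$, the particle is ready at time $n+J$ or has left home by then.

c) If it is ready at time $n$, the conditional density of $X_i(n+1)$ is at least $(2\rho\varepsilon(n))^{-D}$ on the cube $\|x-y\|\le\rho\varepsilon(n)/4$.

*Proof:* For a), apply (3) from time $\max\{n',n-m(n)\}$.

Suppose the particle is at home and $\|X-y\|=O(\varepsilon)$. Then

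$$X(n+1)=y+\alpha(X(n)-y)+\varepsilon(n)\xi(n)+(1-\alpha)(A(n)-y)+O(\varepsilon(n)^2).$$

The last two terms do not involve $\xi(n)$ and have total norm at most $\rho\varepsilon/2$. So the density is at least $(2\rho\varepsilon)^{-D}$ on the cube of radius $\rho\varepsilon/2$ about $y+\alpha(X(n)-y)$. This proves c).

For b), require $J$ consecutive samples to fall within $(1-\alpha)\rho\varepsilon/8$ of the centers of these cubes. While the particle is at home, each requirement has conditional probability at least $((1-\alpha)/8)^D$. The final distance from $y$ is at most $(\alpha^JK+\rho/8)\varepsilon(n)$. Choose $J$ with $\alpha^JK\le\rho/16$. ∎

*Lemma 3:* Suppose each of $m$ consecutive blocks of steps ends in a win, a loss, or a draw. Suppose that, after any history of draws, the next block is a win with probability at least $c\theta$ and a loss with probability at most $C\theta$. Then a win occurs before any loss with probability at least $c(1-e^{-cm\theta})/(c+C)$.

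*Proof:* Some block is not a draw with probability at least $1-e^{-cm\theta}$. In each block, a win is at least $c/C$ times as likely as a loss. ∎

We also use two standard facts about adapted events [17]. By Lévy's extension of the Borel–Cantelli lemma, infinitely many of them occur, almost surely, whenever their conditional probabilities have infinite sum. By Azuma's inequality, if $m$ of them each have conditional probability at least $c$, then at least $cm/2$ occur, except with probability $e^{-c^2m/8}$.

## IV. Convergence of the Memory

### A. Statement of the Results

The function $F_0$ in (2) is coercive and Morse, because $(t^2-1)(t^2-9)$ and its derivative have only simple roots. Its minimizers are $\bar q=(q,0,\dots,0)$ for $q\in\{-3,-1,1,3\}$.

*Theorem 1:* Let Assumptions 1)–3) hold, let $F=F_0$, and let $\Omega$ contain the four minimizers in its interior. Let $\mathcal S$ be the event that, for some particle $s$,

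- the limit points of $P_s(n)$ are exactly $(\pm1,0,\dots,0)$, and
- the limit points of $G_s(n)$ are exactly $(\pm3,0,\dots,0)$.

If the graph is not complete, then $\Pr(\mathcal S)>0$. Moreover, for every fixed $\Delta$, $\Pr(\mathcal S)\to1$ as $M\to\infty$, uniformly over connected graphs of maximum degree at most $\Delta$.

*Theorem 2:* Let Assumptions 1)–4) hold and let the graph be complete. Then, almost surely, the global best converges to a local minimizer of $F$ and every $P_i(n)$ converges. The distance from $X_i(n)$ to the axis-parallel box spanned by these two limits tends to zero.

Thus, under Assumptions 1)–3), the memory converges almost surely for all coercive Morse functions and all initial boxes if and only if the graph is complete.

### B. Proof of Theorem 1

Constants in this proof may depend on the degree bound $\Delta$, but not on $M$.

Call $f=\sqrt{F_0}$ the *error*. The error of a particle is that of its personal best. *Well $q$* is the cube of radius $1/4$ about $\bar q$. Wells $\pm1$ are *inner* and wells $\pm3$ are *outer*. Every point of small error lies in a well, and in well $q$

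$$c\|x-\bar q\|\le f(x)\le C\|x-\bar q\|.$$

Here "stretched" means $\|P_i-G_i\|\ge1$.

**(1) Roles and initial positions.**

Choose a particle $o$ that has another particle at graph distance two. Let $\mathcal B$ be the set of particles within distance four of $o$, so that $|\mathcal B|\le C$. Assign the following roles.

| Particles | Role | Well |
|---|---|---|
| Neighbors of $o$ adjacent to a particle at distance two | shuttle | $\pm1$ |
| $o$ and its other neighbors | core | $3$ |
| Particles at distance two | core | $-3$ |
| Particles at distance three | guard | $-3$ |

Cores and guards are called *residents*. The assignment has three properties.

- Every neighbor of a core is a shuttle or a resident of the same well.
- Every guard has a core neighbor in its own well.
- A shuttle exists. Each shuttle has core neighbors in both outer wells, and all its neighbors are cores or shuttles.

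Put $t_l=8\lceil\exp(l^{3/2})\rceil$, so that $t_{l-1}/t_l\le Ce^{-\sqrt l}$. Take $L$ large and define

$$N=t_L,\qquad \hat n=\max(n,N),\qquad R(n)=u(\hat n)\hat n^{2\delta},\qquad \psi(n)=\exp\big(-(\ln n)^{3/5}\big).$$

Let $I(o,L)$ be the event that, at time zero,

- each resident is in its well with error in $[u(N)/2,u(N)]$,
- each shuttle is in well $1$ with error in $[2R(0),3R(0)]$, and
- each particle at distance four has error at least $u(N)/2$.

Its probability is at least some $\pi_L>0$ that does not depend on $o$ or $M$. Until part (7), we condition on arbitrary initial positions in $I(o,L)$. Error terms written $o(1)$ tend to zero uniformly as $L\to\infty$.

**(2) Two conditions to be maintained.**

Let $\tau$ be the first time at which one of the following fails.

- (R) Each resident has its personal best in its assigned well, with error at most $u(\hat n)\hat n^{\delta}$.
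- (S) Each shuttle has its personal best in an inner well, with error in $(R(n),\psi(\hat n)]$.

Both hold at time zero. Parts (3)–(5) show that $\Pr(\tau<\infty)=o(1)$.

Before $\tau$, every resident is better than every shuttle. So each core has its neighborhood best in its own well and is at home at the center of that well. Each shuttle $s$ has its neighborhood best in an outer well. Hence $s$ is stretched, and by Lemma 1c) its next first coordinate has bounded density. In particular,

$$\Pr\big(P_s(n+1)\ne P_s(n)\mid\mathcal F_n\big)\le Cf(P_s(n))\qquad\text{on }\{n<\tau\}.\tag{5}$$

**(3) No particle enters a forbidden well, and no shuttle catches up.**

Call a sample $X_i(n+1)$ with $i\in\mathcal B$ *fine* if its error is at most $R(n)$. By (4), its conditional probability of being fine is at most

$$C\hat n^{-1+b/4}\ \text{ always},\qquad C\hat n^{-1-3b/4}\ \text{ if } i \text{ is stretched}.\tag{6}$$

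Fix large constants $J_0$ and $n_0$. Summing (6) shows that, with probability $1-o(1)$,

- no stretched particle ever produces a fine sample,
- no fine sample occurs by time $n_0$, and
- no two fine samples occur at distinct times at most $J_0+1$ apart.

The first property prevents a failure of the lower bound in (S).

Suppose a resident's personal best changes wells at time $\tau=n+1$. Its new sample is fine. So $n\ge n_0$, the resident was not stretched at time $n$, and its neighborhood best was then in its own well. That neighborhood best was unchanged on $[n-J_0,n]$, since a change needs another fine sample. By (3), the new sample lies within distance one of the center of the resident's well. This is a contradiction.

It remains to keep the shuttles out of the outer wells. Let $\lambda(n)$ refer to the first coordinate of a given shuttle. For a large constant $K_1$, let $\Gamma_n$ be the event

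$$\min\Big\{\sum_{\nu<m(n)}\alpha^\nu\lambda(n-\nu),\ \sum_{\nu<m(n)}\alpha^\nu\big(1-\lambda(n-\nu)\big)\Big\}\le K_1\psi(n).$$

If the first sum is this small, then $\lambda(n-\nu)\le K_1\sqrt{\psi(n)}$ for all $\nu\le\ln\psi(n)/(2\ln\alpha)$. The second sum is treated in the same way. The variables $\lambda$ are independent with bounded density, so for large $n$

$$\Pr(\Gamma_n)\le\exp\big(-c(\ln n)^{6/5}\big).\tag{7}$$

This bound is summable.

By (5), the probability that a shuttle improves at some time $n+1\le\tau$ with $n<N^{b/2}$ is at most $CN^{b/2}R(0)=o(1)$. Now suppose its personal best enters well $3$ at time $\tau=n+1$, with $n\ge N^{b/2}$. In the first coordinate we have $X(n+1)\ge3-C\psi(n)$, while

$$A(n-\nu)\le3+C\psi(n)-\big(1-\lambda(n-\nu)\big)\qquad(0\le\nu<m(n)).$$

Both $\alpha^{m(n)}$ and $\varepsilon(n-m(n))$ are smaller than $\psi(n)$. Hence (3) forces $\Gamma_n$. The same holds for well $-3$. By (7), these events have total probability $o(1)$.

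**(4) Progress in one epoch.**

For $l>L$, *epoch $l$* is the interval $(t_{l-1},t_l]$. Write $t=t_l$. Call a sample of a particle in $\mathcal B$ *excellent* if its error is at most $u(t)$. By (4), each step up to time $t$ produces an excellent sample with conditional probability at most $C/t$.

Let $O_l$ be the event that an excellent sample occurs by time $t_{l-1}$. No initial position is excellent, so

$$\sum_{l>L}\Pr(O_l)\le C\sum_{l>L}t_{l-1}/t_l=o(1).\tag{8}$$

The epoch is a *success* for a resident $j$ if $f(P_j(t))\le u(t)$. It is a success for a shuttle $s$ if

$$f(P_s(t))\le\max\{f(P_s(t_{l-1}))/2,\ t^{-b/2}\}.$$

*Claim:* There is $q_0>0$, independent of $l$ and $L$, with the following property. Outside $O_l$, for each resident or shuttle, the probability given $\mathcal F_{t_{l-1}}$ of a success or of $\tau\le t$ is at least $q_0$.

We may assume $\tau>t_{l-1}$. In each use of Lemma 3, a block counts as a win if $\tau$ has occurred by its end.

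*A core $k$.* With probability at least $(1-C/t)^{t/4}\ge c$, there is no excellent sample up to time $t/4$. Divide $(t/4,t/2]$ into blocks of $J+1$ steps. A block is a win if it contains exactly one excellent sample, produced by $k$ in its own well. Any other block with an excellent sample is a loss.

A loss has probability at most $C/t$. By Lemma 2a) and b), with probability at least $c-CJ/t$ the first $J$ steps contain no excellent sample and leave $k$ ready, unless $\tau$ occurs. By Lemma 2c) and the conditional independence of the particles, the last step then wins with probability at least $c/t$. Lemma 3 with $\theta=1/t$ proves the claim for $k$.

We record one more consequence. If this win happens before $\tau$, then $P_k$ is the only excellent point found in $\mathcal B$. It is therefore the neighborhood best of every neighbor of $k$ until the next excellent sample.

*A guard $j$.* Apply the preceding argument to a core neighbor of $j$. After that core wins, $j$ is at home until $\tau$ or the next excellent sample. With probability at least $1/2$, the next $m(t)$ steps contain no excellent sample. Lemma 2a) then applies to $j$. Repeat the block argument with $j$ in place of $k$, using the remaining steps, of which there are at least $t/4$.

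*A shuttle $s$.* Put $f_0=f(P_s(t_{l-1}))$. We may assume $t^{-b/2}<f_0\le\psi(N)$. Call $s$ *opposed* if $P_s$ is in well $p$ and $G_s$ is in well $-3p$, for $p=1$ or $p=-1$.

We first show that, with probability at least $c$, either $\tau\le t$ or $s$ is opposed at some time in $[t/4,t/2]$. As before, with probability at least $c$ no excellent sample occurs up to $t/4$. If $s$ is not opposed then, its pair of wells is $(p,3p)$. Apply the block argument to a core neighbor in well $-3p$. With probability at least $c$, either $\tau$ occurs or the pair changes by time $t/2$.

The first change makes $s$ opposed unless both entries change at once. That requires $P_s$ to cross to well $-p$ from the pair $(p,3p)$. By (3), such a crossing is impossible after time $t/4+J_0$. By (5), its probability in the first $J_0$ steps is at most $CJ_0f_0=o(1)$. This proves the assertion.

Start at the first opposed time in $[t/4,t/2]$, with wells $(p,-3p)$, and use blocks of $J_1+1$ steps, where $J_1$ is chosen below. A block is a win if the error of $s$ is at most $f_0/2$ at its end. Any other block in which $P_s$ or $G_s$ changes is a loss. By (5) and (6), the probability of a change in a block before $\tau$ is at most

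$$C(f_0+t^{-1+b/4})\le Cf_0.$$

To bound the probability of a win, consider first the coordinates $d\ge2$. Throughout the epoch $|A_d|\le f_0$, so (3) gives $|X_d|\le Cf_0$ on $[t/4,t]$. On that interval, before $\tau$, both $|G_d|$ and $\varepsilon$ are $o(f_0)$.

Fix a small $\kappa>0$. Require $|\lambda_1-1/2|\le\kappa$ in the first $J_1$ steps of the block. For $d\ge2$, require $\lambda_d\ge1-\kappa$ in all $J_1+1$ steps. These requirements have a fixed positive probability. They still do after we exclude a change of $P_s$ or $G_s$ before $\tau$ in the first $J_1$ steps, because $f_0=o(1)$. If $\kappa$ is small and $J_1$ is large, then, unless $\tau$ occurs, (3) gives

$$|X_1+p|\le\frac{1-\alpha}{2}\ \text{ after } J_1 \text{ steps},\qquad |X_d|\le\frac{f_0}{4\sqrt D}\ \text{ after } J_1+1 \text{ steps}.$$

In the last step, the first coordinate is affine in $\lambda_1$ with slope $-4p(1-\alpha)+o(1)$. Its range contains all points within $1-\alpha$ of $-p$. By Lemma 1b), its density is at least $c$ there. So the block wins with probability at least $cf_0$.

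At least $ct$ blocks are available, and $tf_0\ge1$. Lemma 3 with $\theta=f_0$ completes the proof of the claim.

**(5) The upper bounds on the errors are maintained.**

Say that epoch $l$ *fails* for a particle if it is not a success, $\tau>t_l$, and $O_l$ does not occur. Put $g_l=\lceil l^{1/20}\rceil$. By the claim, the probability that some resident or shuttle has $g_l$ consecutive failures ending at some epoch $l$ is at most

$$C\sum_{l>L}(1-q_0)^{g_l}=o(1).$$

Exclude this event and, using (8), all the events $O_l$. Errors never increase, so the upper bounds in (R) and (S) cannot fail by time $N$. Suppose $t_l<\tau\le t_{l+1}$ with $l\ge L$.

A resident has error at most $u(t_{l'})$, where $l'=\max(L,l-g_l)$. Since $\ln t_{l'}/\ln t_{l+1}=1-o(1)$, this is at most $u(\tau)\tau^\delta$.

If $l<2L$, a shuttle has error at most $3R(0)\le3N^{-b}\le\psi(t_{l+1})$. If $l\ge2L$, it has at least $l^{0.94}$ successes among the epochs in $(l/2,l]$. Its error is then at most

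$$\max\big\{2^{-l^{0.94}},\ t_{\lfloor l/2\rfloor}^{-b/2}\big\}\le\psi(t_{l+1}),$$

because $\psi(t_{l+1})=\exp(-(1+o(1))\,l^{0.9})$.

So neither upper bound fails at $\tau$. Together with part (3), this proves $\Pr(\tau<\infty)=o(1)$.

**(6) Each shuttle crosses infinitely often.**

Work on the event $\tau=\infty$. By (S), the error of a shuttle $s$ is positive and tends to zero. Hence $s$ improves infinitely often.

Suppose $P_s$ eventually stays in well $p$. An improvement at a late time $n+1$ then requires $|X_{s1}(n+1)-p|\le C\psi(n)$. There are two cases.

First, suppose $G_s$ is unchanged on $[n-m(n),n]$. On this interval $A_1-p=\lambda\,(G_{s1}-p)+O(\psi(n))$, and $|G_{s1}-p|\ge1$. So (3) forces $\Gamma_n$. By (7), this happens only finitely often.

Second, suppose $G_s$ changes on that interval. The core $o$ is always at home. By Lemma 2,

$$\Pr\big(\tau>n,\ f(P_o(n))>u(n)(\ln n)^2\big)\le\exp\big(-c(\ln n)^{2D}\big),$$

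which is summable. Since $o$ is a neighbor of $s$, for large $n$ the change of $G_s$ requires a sample with error at most $2u(n)(\ln n)^2$. By (4) and (5), such a sample is followed by an improvement of $s$ at time $n+1\le\tau$ with probability at most

$$C\,m(n)\,\frac{(\ln n)^{2D}}{n}\,\psi(n).$$

This is also summable.

Thus $s$ improves only finitely often, a contradiction. So $P_s$ visits both inner wells infinitely often.

Finally, suppose $G_s$ eventually stays in well $3p$. At a late time when $P_s$ enters well $p$, we have $X_s=P_s$. By (3) and induction, $pX_{s1}>0$ from then on, so $P_s$ never crosses back. This is again a contradiction.

The errors of $P_s$ and $G_s$ tend to zero. Therefore $\mathcal S$ holds almost surely on $\{\tau=\infty\}$.

**(7) Completion of the proof.**

A connected graph that is not complete has a suitable particle $o$. For large $L$ we get $\Pr(\mathcal S)\ge\pi_L/2>0$.

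If $M>\Delta+1$, every particle is suitable. A greedy choice gives at least $M/(\Delta+1)^8$ particles whose balls of radius four are disjoint. Their events $I(o,L)$ are independent and depend only on the initial positions. Applying parts (2)–(6) to the first one that occurs gives

$$\Pr(\mathcal S)\ge(1-o(1))\left(1-(1-\pi_L)^{M/(\Delta+1)^8}\right).$$

Let $M\to\infty$ and then $L\to\infty$. ∎

### C. Proof of Theorem 2

Constants may now depend on $M$ and $F$. Write $G(n)$ for the global best, and call its owner the *leader*.

The leader is always at home at $G(n)$. Whenever $G$ changes, the new leader is ready at that moment. By Lemma 2, each late block of $J+1$ steps therefore contains, with conditional probability at least $c$, a step at which the leader is ready. We call the first such step in the block a *trial*. Its sample has density at least $c\varepsilon^{-D}$ on the cube of radius $\rho\varepsilon/4$ about the current $G$.

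**(1) The limit value is critical.**

The sequence $F(G(n))$ decreases to a limit. If this limit is not a critical value, then $\|\nabla F(G(n))\|\ge1/k$ for some integer $k$ and all large $n$.

Fix $k$. A trial at such a point lowers $F(G)$ by at least $c_k\varepsilon$ with probability at least $c_k>0$. By Azuma's inequality and the Borel–Cantelli lemma, $F(G)$ would fall by at least a constant times $n^{1-b}$ on $(n/2,n]$ for all large $n$. This is impossible.

There are finitely many critical points in the relevant sublevel set. We may therefore fix a critical value $\gamma$ and work on the event $F(G(n))\to\gamma$.

**(2) A rate for the global best.**

Put $f=\sqrt{\max(F-\gamma,0)}$. Since the critical points are nondegenerate,

$$\|\nabla F(x)\|\ge cf(x)\tag{9}$$

whenever $F(x)-\gamma$ is positive and small. Let $Q$ be the cube of radius $\rho\varepsilon(n)/4$ about such a point $x$, and fix a small $\kappa>0$.

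Suppose $f(x)>\kappa\varepsilon(n)$. Move against the gradient by a sufficiently small constant multiple of $\varepsilon(n)$. Taylor's formula and (9) give a subset of $Q$, of volume at least $c\varepsilon(n)^D$, on which $f\le f(x)-c\varepsilon(n)$.

Suppose $f(x)\le\kappa\varepsilon(n)$. By (9), $f$ decreases at rate at least $c$ per unit length along the steepest descent curve. For small $\kappa$, this curve reaches a point $z$ with $F(z)=\gamma$ and $\|z-x\|\le\rho\varepsilon(n)/8$. On the half-ball

$$\{z+h:\ \nabla F(z)\cdot h\le0,\ \|h\|\le cu(n)n^\delta\}\subset Q$$

we have $f\le u(n)n^\delta$.

Assume $F(G(\lceil n/4\rceil))-\gamma$ is small enough for (9) to apply. Since $n\varepsilon(n)\to\infty$, the trials in $(n/4,n/2]$ bring $f(G)$ down to $\kappa\varepsilon(n)$, except with probability $e^{-cn}$. Each block in $(n/2,n]$ then reaches $f\le u(n)n^\delta$ with probability at least $cn^{-1+D\delta}$. Both failure probabilities are summable in $n$. Hence, almost surely on our event,

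$$f(G(n))\le u(n)n^\delta\quad\text{for all large } n.\tag{10}$$

**(3) The global best approaches the local minimizers.**

Let $Z$ be the finite set of local minimizers with value $\gamma$. Almost surely no sample has value exactly $\gamma$, so $G$ changes infinitely often. At a late change, (10) gives $F(G(n))-\gamma=o(\varepsilon(n)^2)$.

Suppose the new $G(n)$ lies outside a small fixed neighborhood of $Z$. Then either its gradient is bounded away from zero, or it is close to a critical point whose Hessian has a negative eigenvalue. In the second case there is a double cone of directions of negative curvature, and at least half of it satisfies $\nabla F(G(n))\cdot h\le0$. In both cases, $F<\gamma$ on a fixed fraction of the cube of radius $\rho\varepsilon(n)/4$ about $G(n)$.

The leader is ready, so its next sample has value below $\gamma$ with probability at least $c$. By Lévy's lemma, this situation occurs only finitely often on our event. Consequently $\operatorname{dist}(G(n),Z)\le Cu(n)n^\delta$ for all large $n$.

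**(4) The global best changes minimizers only finitely often.**

Choose $r>0$ so that distinct points of $Z$ are at least $4r$ apart. Here "stretched" means $\|P_i-G\|\ge r$. Call $X_i(n+1)$ *fine* if it lies within $u(n)n^{2\delta}$ of $Z$.

By (4), the bounds (6) hold with $n$ in place of $\hat n$. Fix a large $J_0$. Almost surely, from some time on, no stretched particle produces a fine sample, and no two fine samples occur at distinct times at most $J_0+1$ apart.

Every late change of $G$ is a fine sample. Suppose particle $i$ makes such a change at time $n+1$. Then $\|P_i(n)-G(n)\|<r$, and $G$ is constant on $[n-J_0,n]$.

Apply (3) from the later of $n-J_0$ and the last time up to $n$ at which $P_i$ changed. In the first case, the initial term has weight $\alpha^{J_0+1}$. In the second, the initial position equals $P_i(n)$. Either way, $\|X_i(n+1)-G(n)\|\le2r$.

So the new global best is near the same point of $Z$ as the old one. It follows that $G(n)$ converges to a point of $Z$.

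**(5) The personal bests converge.**

Fix a particle and a coordinate, and translate so that $G(n)\to0$ in that coordinate. Fix $\eta>0$ and put

$$H(n)=\max\{X(n),P(n),2\eta\}.$$

For large $n$ we have $G(n)\le\eta$, and hence $H(n+1)\le H(n)+C\varepsilon(n)$.

Take an integer $J_2>2/b$. The probability that $\lambda(n'-J_2),\dots,\lambda(n'-1)$ are all below $\sqrt{\varepsilon(n')}$ is at most $C(n')^{-bJ_2/2}$. So, almost surely, this happens for only finitely many $n'$.

Let $n$ be large, let $n'\ge n+J_2$, and put $H^*=\max_{n\le t<n'}H(t)$. For $n\le t<n'$ we have $A(t)\le H^*-\eta\lambda(t)$. Applying (3) from time $n'-J_2$ gives

$$X(n')\le H^*-(1-\alpha)\alpha^{J_2-1}\eta\sqrt{\varepsilon(n')}+C\varepsilon(n')<H^*.$$

Thus $H$ sets no new maximum at any such time $n'$. Therefore

$$\sup_{n'\ge n}H(n')\le H(n)+CJ_2\,\varepsilon(n),$$

and $H$ converges.

If $H(n)>\max\{P(n),2\eta\}$, then $H(n)=X(n)$ and $P(n)=P(n-1)$. In that case (1) gives

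$$H(n)\le\alpha H(n-1)+(1-\alpha)\max\{P(n),2\eta\}+C\varepsilon(n-1).$$

So $\max\{P(n),2\eta\}$ has the same limit as $H$. Letting $\eta\to0$ shows that the positive part of $P(n)$ converges. The negative part converges by symmetry.

The statement about $X_i(n)$ now follows from (3). ∎

### D. Discussions

*Remark 1:* Theorem 1 does not dispute that a particle follows its current best positions. Nor does it affect the second assertion of [1, Th. 1], which assumes that the memory converges. It shows that the first assertion cannot be read as, or improved to, convergence of the positions or of the memory. The coefficients used in [1], namely $c_1=c_2=a=3.5$, $\alpha=0.95$, and $b=0.35$, are covered.

*Remark 2:* Two familiar repairs do not help. The condition $\sum\varepsilon(n)^2<\infty$ already holds in Theorem 1 when $b>1/2$. Analyticity of the objective, which forces bounded iterates of many descent methods to converge [16], also holds there.

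*Remark 3:* In the runs constructed for Theorem 1, the best value found by each shuttle tends to the global minimum. The failure therefore does not show in the limit of the best values. It does show in the average fitness of the current positions, which is the measure reported in [1]. The first coordinate of a shuttle's sample has bounded conditional density, so its fitness exceeds a positive constant with conditional probability at least $1/2$ at every step. By Lévy's lemma, the average fitness does not tend to zero.

## V. Conclusion

For PSO-CREV with a power-law gain, centered uniform exploration of fixed range, and connected undirected neighborhoods, three facts have been proved.

1) With full connectivity, the memory converges almost surely on every coercive Morse function.
2) With any other topology, it oscillates forever with positive probability on the polynomial (2).
3) With bounded neighborhood size, that probability tends to one as the swarm grows.

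Some questions remain. The example uses minimizers of exactly equal value, and its probability bounds are not meant as estimates for practical swarm sizes. Theorem 2 does not assert that the personal bests share one limit. Directed neighborhoods are not covered, and neither are the velocity clamp and the final geometric damping of $\xi$ used in the experiments of [1].

## References

[1] X. Chen and Y. Li, "A modified PSO structure resulting in high exploration ability with convergence guaranteed," *IEEE Trans. Syst., Man, Cybern. B*, vol. 37, no. 5, pp. 1271–1289, 2007.

[2] J. Kennedy and R. C. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Netw.*, 1995, pp. 1942–1948.

[3] M. Clerc and J. Kennedy, "The particle swarm: Explosion, stability, and convergence in a multidimensional complex space," *IEEE Trans. Evol. Comput.*, vol. 6, no. 1, pp. 58–73, 2002.

[4] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, no. 4, pp. 712–721, 2009.

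[5] C. W. Cleghorn and A. P. Engelbrecht, "Particle swarm stability: A theoretical extension using the non-stagnate distribution assumption," *Swarm Intell.*, vol. 12, pp. 1–22, 2018.

[6] V. Bruned, A. Mas, and S. Wlodarczyk, "Weak convergence of particle swarm optimization," arXiv:1811.04924, 2018.

[7] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696, 2026.

[8] Q. Yuan and G. Yin, "Analyzing convergence and rates of convergence of particle swarm optimization algorithms using stochastic approximation methods," *IEEE Trans. Autom. Control*, vol. 60, no. 7, pp. 1760–1773, 2015.

[9] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540, 2011.

[10] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," *Theor. Comput. Sci.*, vol. 561, pp. 57–72, 2015.

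[11] P. Bianchi, R.-A. Dragomir, and Y. Yesbay, "A continuous-time limit for particle swarm optimization," arXiv:2610.07373, 2026.

[12] J. Kennedy and R. Mendes, "Population structure and particle swarm performance," in *Proc. IEEE Congr. Evol. Comput.*, 2002, pp. 1671–1676.

[13] X. Li, "Niching without niching parameters: Particle swarm optimization using a ring topology," *IEEE Trans. Evol. Comput.*, vol. 14, no. 1, pp. 150–169, 2010.

[14] A. Rényi, "Théorie des éléments saillants d'une suite d'observations," *Ann. Fac. Sci. Univ. Clermont-Ferrand*, vol. 8, pp. 7–13, 1962.

[15] J. Fabius, "A probabilistic example of a nowhere analytic $C^\infty$-function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, pp. 173–174, 1966.

[16] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

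[17] D. Williams, *Probability with Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.
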